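# ACCELERATION OF NONSMOOTH CONVEX MINIMIZATION BY AN UNKNOWN GENERALIZED HESSIAN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies convex, possibly nonsmooth, functions that lie between two proportional quadratics with a common minimizer. The ratio $\kappa>1$ of the two level ellipsoids and bounds $\mu,L$ on the eigenvalues of the quadratic form are given, but the form itself is not. We find the best linear convergence factor $\rho$ that a deterministic method using values and subgradients can guarantee in all dimensions. It is defined by a conformal map, and $1-\rho$ is of order $\kappa^{-2}(L/\mu)^{-\theta}$, where $\theta=\pi/(\pi+2\arcsin(1/\kappa))\in(1/2,1)$. We also treat convex functions with bounded level sets, each of which has condition number at most $\kappa$ in some unknown ellipsoidal norm. For them the exponent of $1/\epsilon$ in the deterministic dimension-free complexity is $2-\Theta(1/\kappa)$ instead of the classical $2$.

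AMS subject classification. Primary: 90C25. Secondary: 65K05, 90C60.

Key words: nonsmooth optimization, generalized Hessian, subgradient aggregation, acceleration, oracle complexity.

## 1 - INTRODUCTION

We are concerned with minimizing a convex function $f:\mathbb R^N\to\mathbb R$ through an oracle that returns $f(x)$ and one subgradient at $x$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. We call a symmetric positive definite matrix $A$ a *generalized Hessian of ratio* $\kappa>1$ if

$$\frac1{2\kappa^2}|x-x^*|_A^2\le f(x)-f^*\le\frac12|x-x^*|_A^2\quad\text{for all }x. \tag{1.1}$$

Each level set of $f$ then lies between two concentric homothetic ellipsoids of ratio $\kappa$. Let $\mathcal F(\kappa,\mu,L)$ be the class of convex functions, in all dimensions, that have such a matrix with eigenvalues in $[\mu,L]$, where $\mu>0$. Put $C=L/\mu$. A method is given $\kappa,\mu,L$, but not $A$.

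The idea that an ellipsoid fitted to a level set should replace the Hessian goes back to Goffin [G3]. Kiwiel [K2] built a trust region bundle method on it, in the hope of faster convergence. He contrasted elongated level sets with fat polyhedral ones, described the Hessian interpretation as largely heuristic, and left rates of convergence open. In (1.1) the number $C$ measures elongation, and $\kappa$ measures departure from ellipsoidal shape. We ask how fast any method can converge in terms of these two numbers.

For quadratics the work per digit of accuracy is of order $\sqrt C$, and Nesterov's method extends this to smooth strongly convex functions [N2]. For nonsmooth functions, the theory of Shor, Polyak and Goffin [S1], [P2], [G2] leads to order $\kappa^2C$. Euclidean conditions imposed only relative to the minimizer do not permit acceleration; see [G4], [G5]. Recent improved bounds for bundle methods use Hölder continuous gradients or a bounded number of smooth pieces [J1], [L2], [Z2]. Condition (1.1) gives neither. Cutting plane bounds apply, but they grow with $N$.

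We determine the optimal convergence factor $\rho$ on $\mathcal F(\kappa,\mu,L)$ exactly. One method reduces the distance to $x^*$ by $O(n\rho^n)$ in $n$ oracle calls. No deterministic method can guarantee a factor below $\rho^n$ when $N\ge2n+1$. Moreover,

$$\frac1{24\kappa^2C^{\theta}}\le1-\rho\le\frac{18}{\kappa^2C^{\theta}},\qquad
\theta=\theta(\kappa)=\frac{\pi}{\pi+2\arcsin(1/\kappa)}. \tag{1.2}$$

For example, $\theta(\sqrt2)=2/3$ and $\theta(2)=3/4$. Thus a generalized Hessian of any finite ratio gives a polynomial acceleration, without being computed. On the other hand, the exponent $1/2$ is lost as soon as $\kappa>1$.

In the situation that motivated [K2], the shape of the level sets changes with the level. We therefore also allow a different unknown metric at each level, in which that level set has condition number at most $\kappa$ in the sense of (6.1). Let $M$ and $R$ be given Euclidean bounds on the subgradients and on the radius of an initial level set. Up to logarithms and factors depending on $\kappa$, we replace the classical bound $(MR/\epsilon)^2$ of [N1] by $(MR/\epsilon)^{2\theta(16\kappa)}$. For deterministic methods in high dimension the exponent cannot be less than $2\theta(\kappa)$.

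Several of our tools are classical. Conformal maps give optimal iterations for linear systems with a prescribed complex spectrum [E1], [A1], and solve gain margin problems in control [T1], [U1]. The small gain argument is due to Zames [Z1]; for related analyses of gradient methods see [L1], [G1]. The lower bound uses the resisting oracle of [N1], the geometric solution of [N2], and an angle estimate in the spirit of Helson and Szegő [H1]. What we add is the link with nonsmooth convexity. Condition (1.1) produces a set in the complex plane, and the whole obstruction represented by this set is realized by a maximum of convex quadratics.

Section 2 motivates the method, Section 3 states it, and Section 4 estimates its rate. The matching lower bound is in Section 5. Metrics depending on the level are treated in Section 6. Section 7 gives an explicit version with few stored vectors. Examples and conclusions follow.

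We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $|x|_A=\langle Ax,x\rangle^{1/2}$, and $T_t=\{x:f(x)\le f^*+t\}$. Iterates carry superscripts. Constants in $O(\cdot)$ are absolute from now on. We put

$$\alpha=\sqrt{1-\kappa^{-2}},\qquad\varphi=\arcsin\alpha,$$

so that $\theta(\pi-\varphi)=\pi/2$ and $1/(2\kappa^2)\le1-\alpha\le1/\kappa^2$.

## 2 - DERIVATION OF THE METHOD

Convexity turns the bounds (1.1) on values into a bound on subgradients.

**Lemma 2.1.** If (1.1) holds, $g\in\partial f(x)$ and $y=x-x^*$, then

$$2\langle g,y\rangle\ge|g|_{A^{-1}}^2+\kappa^{-2}|y|_A^2,\quad\text{or equivalently}\quad|g-Ay|_{A^{-1}}\le\alpha|y|_A. \tag{2.1}$$

**Proof.** Let $v=A^{-1}g$. By (1.1) and the subgradient inequality,

$$\tfrac12|g|_{A^{-1}}^2\ge f(x^*+v)-f^*\ge f(x)-f^*+\langle g,v-y\rangle\ge\frac{|y|_A^2}{2\kappa^2}+|g|_{A^{-1}}^2-\langle g,y\rangle .$$

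The second form follows by expanding the square. ∎

So $g$ is the gradient of a quadratic plus a disturbance of relative size $\alpha<1$, measured in the unknown metric. Consider iterations

$$x^{k+1}=x^k-\sum_{j=0}^kb_jg^{k-j},\qquad b(z)=\sum_{j\ge0}b_jz^j. \tag{2.2}$$

Along an eigenvector of $A$ with eigenvalue $\lambda$, the disturbance enters the error through the transfer function $\lambda zb(z)/D_\lambda(z)$, where

$$D_\lambda(z)=1-z+\lambda zb(z).$$

We want its modulus to stay below $1/\alpha$ on as large a disc as possible. This leads to the set

$$S=\{w\in\mathbb C:|w-\lambda|\le\alpha\lambda\ \text{ for some }\lambda\in[\mu,L]\}.$$

It is the convex hull of two discs, and

$$S\subset\{w:(1-\alpha)\mu\le|w|\le(1+\alpha)L,\ |\arg w|\le\varphi\}. \tag{2.3}$$

We say that $b$ is *admissible with radius* $r>1$ if it has real coefficients, is holomorphic and zero-free for $|z|<r$, and satisfies

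$$h(z):=\frac{z-1}{zb(z)}\notin S\quad\text{for }0<|z|<r.$$

Since $D_\lambda=zb\,(\lambda-h)$ and $D_\lambda(0)=1$, admissibility gives

$$|D_\lambda(z)|>\alpha\lambda|zb(z)|\quad\text{for }|z|<r,\ \lambda\in[\mu,L]. \tag{2.4}$$

Let $\Phi$ map the unit disc conformally onto the complement of $S$ in the Riemann sphere, with a pole of negative residue at $0$. By symmetry its Laurent coefficients are real, and it maps $(0,1)$ onto $(-\infty,(1-\alpha)\mu)$. Define $\rho\in(0,1)$ and $b^*$ by

$$\Phi(\rho)=0,\qquad b^*(z)=\frac{z-1}{z\,\Phi(\rho z)}. \tag{2.5}$$

The singularities of $b^*$ at $0$ and $1$ are removable, with nonzero values. The corresponding function $h$ is $\Phi(\rho z)$. Hence $b^*$ is admissible with radius $1/\rho$. The number $\rho$ depends only on $\kappa$ and $C$.

## 3 - THE METHOD

**Algorithm 3.1**

*Step 0 (Initialization).* Select $x^0\in\mathbb R^N$ and an admissible function $b$. Set $k=0$.

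*Step 1 (Oracle call).* Obtain $g^k\in\partial f(x^k)$.

*Step 2 (Aggregation).* Form $p^k=\sum_{j=0}^kb_jg^{k-j}$.

*Step 3 (Move).* Set $x^{k+1}=x^k-p^k$, replace $k$ by $k+1$ and return to Step 1.

The weights depend only on $\kappa,\mu,L$. No matrix is stored, no function values are used, and $f(x^k)$ need not decrease monotonically.

If $C=1$, then $\Phi(\zeta)=L(1-\alpha/\zeta)$, $\rho=\alpha$ and $b^*=1/L$. This is the ordinary subgradient method. In the limiting case $\alpha=0$, $C>1$, the set $S$ is a segment and $b^*$ is a multiple of $1/(1-\rho^2z)$. This is the heavy ball method [P1].

A positive definite matrix $B$ supplied by a variable metric scheme can be used by replacing $g^k$ with $B^{-1}g^k$. Then $[\mu,L]$ must contain the spectrum of $B^{-1}A$, so our results also measure the cost of an inaccurate metric.

## 4 - CONVERGENCE

The basic estimate uses only (2.1). This will matter in Section 6.

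**Lemma 4.1.** Let $A$ be symmetric with spectrum in $[\mu,L]$, and let $b$ be admissible with radius $r$. Suppose that for $k<n$ relation (2.2) holds and the pairs $(g^k,x^k-x^*)$ satisfy (2.1). Then

$$|x^n-x^*|_A\le\beta(n+1)r^{-n}|x^0-x^*|_A,\qquad\beta=\frac{1+1/\alpha}{r-1}.$$

**Proof.** Put $v^k=A^{1/2}(x^k-x^*)$ and $w^k=A^{-1/2}g^k-v^k$. By (2.1), $|w^k|\le\alpha|v^k|$ for $k<n$.

Use an orthonormal eigenbasis of $A$. Let $V_i,W_i$ be the generating series of the $i$-th coordinates of these sequences, and let $\lambda$ be the corresponding eigenvalue. Modulo $z^{n+1}$, relation (2.2) reads $(1-z)V_i=v_i^0-\lambda zb\,(V_i+W_i)$. Thus

$$V_i=\frac{v_i^0}{D_\lambda}-\frac{\lambda zb}{D_\lambda}W_i. \tag{4.1}$$

By (2.4), $1/D_\lambda$ is holomorphic for $|z|<r$, and $|(1-z)/D_\lambda|\le1+1/\alpha$. The maximum principle, on circles whose radii tend to $r$, gives $|1/D_\lambda|\le\beta$.

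Substitute $z=r\zeta$. By (2.4) and the Schwarz lemma, $\alpha\lambda zb/D_\lambda=\zeta q_\lambda(\zeta)$, where $q_\lambda$ is holomorphic and bounded by $1$ in the unit disc. Multiplication by $q_\lambda$ does not increase the $\ell^2$ norm of Taylor coefficients. Since it is lower triangular, the same holds for each initial segment of coefficients.

Let $s_k^2=\sum_{j\le k}r^{2j}|v^j|^2$ and $s_{-1}=0$. Taking $\ell^2$ norms in (4.1) over all coordinates and all powers up to $k\le n$, we obtain

$$s_k\le\beta|v^0|+\frac1\alpha\Big(\sum_{j<k}r^{2j}|w^j|^2\Big)^{1/2}\le\beta|v^0|+s_{k-1}.$$

Hence $r^n|v^n|\le s_n\le(n+1)\beta|v^0|$. ∎

**Lemma 4.2.** The number $\rho$ satisfies (1.2).

**Proof.** Let $\Gamma=-\log|\Phi^{-1}|$ be the Green function of the complement of $S$ with pole at infinity, extended by zero to $S$. It is continuous and subharmonic in $\mathbb C$, harmonic off $S$, and decreases when $S$ is enlarged [R1]. We have $\rho=e^{-\Gamma(0)}$. Write $\tau=\kappa^{-2}C^{-\theta}\le1$.

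*Lower estimate.* Since $S\subset\{|w|\le2L\}$, we have $\Gamma\ge\log2$ on $|w|=4L$. By (2.3), the domain

$$\{w:0<|w|<4L,\ |\arg(-w)|<\pi-\varphi\}$$

misses $S$. The harmonic function $(\log2)\operatorname{Re}\,(-w/4L)^\theta$ vanishes on its straight sides and is at most $\log2$ on its arc. Therefore $\Gamma(-\mu)\ge(\log2)(4C)^{-\theta}$.

Harnack's inequality in the half-plane $\operatorname{Re}w<(1-\alpha)\mu$ now gives

$$\Gamma(0)\ge\frac{1-\alpha}{2-\alpha}\,\Gamma(-\mu)\ge\frac{\log2}{16}\,\tau .$$

Using $1-e^{-x}\ge x-x^2/2$ at $x=\tau(\log 2)/16$, we get $1-\rho\ge\tau/24$.

*Upper estimate.* The set $S$ contains the disc $|w-\mu|\le\alpha\mu$, so $\rho\ge\alpha$. If $C\le9$, this gives $1-\rho\le\kappa^{-2}\le9\tau$.

Let $C>9$ and $q=(w-\mu)/(w-L)$. The complement of $\{w:|\arg q|<\pi-\varphi\}$ is a lens with vertices $\mu,L$ and half-angle $\varphi$. It lies in the disc with diameter $[\mu,L]$. Each of its points therefore has the form

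$$w=\mu+d\cos\psi\,e^{i\psi},\qquad|\psi|\le\varphi,\quad0\le d\le L-\mu.$$

Then $|w-(\mu+d)|=d|\sin\psi|\le\alpha(\mu+d)$, so the lens lies in $S$. The Green function of its complement is $\log|(1+q^\theta)/(1-q^\theta)|$. On the circle $|w-\mu|=2\mu$ we have $|q|\le3/C\le1/3$. As $1/2<\theta<1$, on this circle

$$\Gamma\le\frac{2|q|^\theta}{1-|q|^{2\theta}}\le9C^{-\theta}.$$

Also $\Gamma=0$ on $|w-\mu|=\alpha\mu$. The maximum principle in the annulus between these circles yields

$$1-\rho\le\Gamma(0)\le9C^{-\theta}\frac{\log(1/\alpha)}{\log(2/\alpha)}.$$

The last fraction is at most $2\kappa^{-2}$. This is clear if $\kappa^2\le2$, and otherwise follows from $\log(1/\alpha)\le\kappa^{-2}$. ∎

The two lemmas give our upper bound.

**Theorem 4.3.** For $f\in\mathcal F(\kappa,\mu,L)$, Algorithm 3.1 with $b=b^*$ satisfies

$$|x^n-x^*|_A\le\frac{2(n+1)\rho^n}{\alpha(1-\rho)}|x^0-x^*|_A\le\frac{4\rho^{n/2}}{\alpha(1-\rho)^2}|x^0-x^*|_A. \tag{4.2}$$

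For $0<\epsilon<1$, it multiplies both $|x-x^*|$ and $f(x)-f^*$ by at most $\epsilon$ within

$$O\Big(\kappa^2C^{\theta(\kappa)}\log\frac{2\kappa C}{\alpha\epsilon}\Big)$$

oracle calls.

**Proof.** Apply Lemmas 2.1 and 4.1 with $r=1/\rho$, and use $(n+1)\rho^{n/2}\le\sum_j\rho^{j/2}\le2/(1-\rho)$. Passing to Euclidean distances costs a factor $\sqrt C$. Passing from squared $A$-distances to values costs a factor $\kappa^2$. Lemma 4.2 completes the proof. ∎

## 5 - OPTIMALITY

A *deterministic method* queries the oracle at $x^0,\dots,x^{n-1}$ and returns $x^n$. The point $x^0$ is given, and each later point is an arbitrary function of the preceding answers. We show that no such method improves the factor $\rho$.

We begin in the real space $\ell^2$ with basis $e^0,e^1,\dots$. Put

$$\xi=(1,\rho,\rho^2,\dots),\qquad E_s=\operatorname{span}\{e^0,\dots,e^{s-1}\},\qquad Z_s=E_s+\mathbb R\xi,$$

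where $E_0=\{0\}$. Since $\xi_s\ne0$, we have $\ell^2=Z_s\oplus E_{s+1}^\perp$. Let $P_s$ be the projection onto $Z_s$ along $E_{s+1}^\perp$. It keeps the first $s+1$ coordinates and continues them geometrically with ratio $\rho$.

**Lemma 5.1.** There is a symmetric operator $A$ on $\ell^2$, with spectrum in $[\mu,L]$, such that $|P_sy|_A\le\kappa|y|_A$ for all $s$ and $y$.

**Proof.** The boundary of $S$ is a Jordan curve, so $\Phi$ extends continuously to the unit circle, with values in $S$. For $|\zeta|=1$ let $a(\zeta)$ be the least $\lambda\in[\mu,L]$ with $|\Phi(\zeta)-\lambda|\le\alpha\lambda$. This function is lower semicontinuous, and $a(\bar\zeta)=a(\zeta)$.

Write $\hat y(\zeta)=\sum_jy_j\zeta^{-j}$. Define real operators $A$ and $H$ by

$$\langle Ay,v\rangle=\int a\,\hat y\,\overline{\hat v},\qquad\langle Hy,v\rangle=\int\Phi\,\hat y\,\overline{\hat v},$$

where the integrals are means over the unit circle. Then $A$ is symmetric, with spectrum in $[\mu,L]$. Since $|\Phi-a|\le\alpha a$, the Cauchy–Schwarz inequality gives $|\langle(H-A)y,v\rangle|\le\alpha|y|_A|v|_A$. Thus every pair $(Hy,y)$ satisfies (2.1), and so

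$$\langle Hy,y\rangle\ge\kappa^{-1}|Hy|_{A^{-1}}|y|_A,\qquad Hy\ne0\ \text{ if }y\ne0. \tag{5.1}$$

The Laurent series of $\Phi$ starts with $\zeta^{-1}$, so $HE_s\subset E_{s+1}$. Next,

$$\Phi(\zeta)\hat\xi(\zeta)=\frac{\zeta\Phi(\zeta)}{\zeta-\rho}$$

is holomorphic in the disc because $\Phi(\rho)=0$. Hence $\langle H\xi,e^i\rangle=0$ for $i\ge1$. It follows that $HZ_s\subset E_{s+1}$.

Let $u=P_sy\ne0$. Then $Hu\in E_{s+1}$ and $y-u\perp E_{s+1}$. By (5.1),

$$\kappa^{-1}|Hu|_{A^{-1}}|u|_A\le\langle Hu,u\rangle=\langle Hu,y\rangle\le|Hu|_{A^{-1}}|y|_A .$$

Divide by $|Hu|_{A^{-1}}$. ∎

The operator $H$ is not symmetric and is not a gradient. We obtain a convex function from the projections instead, by the standard renorming associated with a Schauder basis.

**Lemma 5.2.** Let $m\ge0$, $n\ge1$, $N\ge m+2n+1$ and $\bar y\in Z_m$. For every deterministic method there are $f\in\mathcal F(\kappa,\mu,L)$ on $\mathbb R^N$, an oracle for $f$, and a linear isometry $U:Z_{m+n}\to\mathbb R^N$ with the following properties:

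(i) $x^*=x^0-U\bar y$, $f^*=0$, and $\sqrt{2f}$ is a norm of $x-x^*$;

(ii) $f$ has a generalized Hessian $\hat A$ of ratio $\kappa$ given by $|y|_{\hat A}^2=|U^Ty|_A^2+\mu|y-UU^Ty|^2$;

(iii) $U^T(x^n-x^*)\in\bar y+E_{m+n}$.

**Proof.** Let $q=m+n$. On $Z_q$ define

$$F(y)=\frac1{2\kappa^2}\max_{0\le s\le q}|P_sy|_A^2 .$$

Since $P_q$ is the identity on $Z_q$, Lemma 5.1 gives $|y|_A^2/(2\kappa^2)\le F(y)\le|y|_A^2/2$. For any isometry $U$, the function

$$f(x)=F\big(\bar y+U^T(x-x^0)\big)+\frac\mu2\big|(I-UU^T)(x-x^0)\big|^2$$

therefore belongs to $\mathcal F(\kappa,\mu,L)$ and satisfies (i) and (ii). Let the oracle differentiate the first piece that attains the maximum in $F$.

If $y\in Z_t$ with $t<q$, then $P_sy=y$ for all $s\ge t$. Hence the first maximal piece has an index $s\le t$. It depends only on the first $s+1$ coordinates, so its gradient lies in $E_{t+1}$.

Complete $e^0,\dots,e^{q-1}$ to an orthonormal basis of $Z_q$. We choose its images $u^0,\dots,u^q$ under $U$ while the method runs. The first $m$ are arbitrary orthonormal vectors. When $x^j$ is produced, for $0\le j\le n$, choose a unit vector $u^{m+j}$ orthogonal to all earlier $u^i$ and to $x^1-x^0,\dots,x^j-x^0$. This is possible because $N>m+2n$.

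Whatever choices follow, $U^T(x^j-x^0)\in E_{m+j}$. Thus the argument of $F$ at $x^j$ lies in $Z_{m+j}$. For $j<n$, the answer at $x^j$ is then determined by $u^0,\dots,u^{m+j}$. So all answers agree with the final function $f$, and the case $j=n$ gives (iii). ∎

**Theorem 5.3.** Let $n\ge1$ and $N\ge2n+1$. For every deterministic method there are $f\in\mathcal F(\kappa,\mu,L)$ on $\mathbb R^N$ and an oracle for $f$ such that

$$|x^n-x^*|\ge\rho^n|x^0-x^*|>0.$$

Hence $\rho$ is the optimal dimension-free linear convergence factor of deterministic methods on this class.

**Proof.** Take $m=0$ and $\bar y=\xi$ in Lemma 5.2. The distance from $\xi$ to $E_n$ is $\rho^n|\xi|$. Theorem 4.3 shows that the factor $\rho$ is attained. ∎

Note that $\mathcal F(\kappa,\mu,L)\subset\mathcal F(\kappa\sqrt C,L,L)$. The larger class retains only the Euclidean consequences of (1.1), and its optimal factor is $\sqrt{1-1/(\kappa^2C)}$. The acceleration is therefore due entirely to the existence of $A$.

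**Corollary 5.4.** The same factor $\rho$ is optimal for convex functions with known $f^*$ such that

$$\kappa^{-1}|x-x^*|_A\le f(x)-f^*\le|x-x^*|_A\quad\text{for all }x,$$

where $A$ is an unknown symmetric matrix with spectrum in $[\mu,L]$.

**Proof.** The function $\frac12(f-f^*)^2$ lies in $\mathcal F(\kappa,\mu,L)$ and has the subgradients $(f(x)-f^*)g$, so Theorem 4.3 applies. For the lower bound use $\sqrt{2f}$, with $f$ from Lemma 5.2. Its oracle can be simulated from that of $f$. ∎

## 6 - METRICS THAT VARY WITH THE LEVEL

We now drop (1.1). For a bounded level set $T_t$ and a positive definite $A$, define the condition number

$$\operatorname{cond}(t,A)=\frac1t\,\sup_{x\in T_t}|x-x^*|_A\ \sup_{x\in T_t,\ g\in\partial f(x)}|g|_{A^{-1}}. \tag{6.1}$$

It is at least $1$, as one sees at a boundary point of $T_t$. Its square governs the classical bound for halving the gap $t$ by subgradient steps in the metric $A$.

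Suppose we are given $\kappa>1$, $M$, $R$ and $\Delta\ge f(x^0)-f^*$ such that:

(a) $|x-x^*|\le R$ and $|g|\le M$ for all $x\in T_{2\Delta}$ and $g\in\partial f(x)$;

(b) for each $t\in(0,2\Delta]$ there is a positive definite $A_t$ with $\operatorname{cond}(t,A_t)\le\kappa$.

Nothing else is known about the matrices $A_t$. Note that (a) implies $MR\ge2\Delta$.

**Lemma 6.1.** Assume (a) and (b). Given $t\in(0,\Delta]$ and $\bar x\in T_t$, one can find a point of $T_{t/2}$ with

$$O\big(\kappa^2(MR/t)^{2\theta(16\kappa)}\log^2(\kappa MR/t)\big)$$

oracle calls.

**Proof.** *The metric.* Scale $A_{2t}$ so that $|g|_{A_{2t}^{-1}}\le1$ and $|x-x^*|_{A_{2t}}\le2\kappa t$ on $T_{2t}$. For the analysis only, define

$$A^{-1}=\big(A_{2t}+(2\kappa t/R)^2I\big)^{-1}+M^{-2}I .$$

For $x\in T_{2t}$ and $g\in\partial f(x)$, assumption (a) gives

$$|g|_{A^{-1}}^2\le2,\qquad|x-x^*|_A^2\le8\kappa^2t^2. \tag{6.2}$$

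Since $MR\ge2t$, the spectrum of $A$ lies between $\mu=(t/R)^2$ and $L=M^2$. We run (2.2) from $\bar x$, with the weights $b^*$ for the parameters $(16\kappa,\mu,L)$. In this proof $\alpha$ and $\rho$ refer to these parameters, and $C=(MR/t)^2$.

*The vectors used in (2.2).* Let $x$ be an iterate. If $f(x)\le f(\bar x)+t$, put $s=1$ and $x'=x$. Otherwise find by bisection a point $x'=\bar x+(x-\bar x)/s$, with $s>1$, such that

$$t/2\le f(x')-f(\bar x)\le t.$$

In both cases $x'\in T_{2t}$. Take $g\in\partial f(x')$ and use $\tilde g=stg/4$ in (2.2).

Suppose that $x\notin T_{t/2}$, and write

$$y=x-x^*=(x'-x^*)+(s-1)(x'-\bar x).$$

The subgradient inequality at $x'$ gives $\langle g,y\rangle\ge st/2$. From (6.2) we get $|y|_A^2\le32\kappa^2s^2t^2$ and $|\tilde g|_{A^{-1}}^2\le s^2t^2/8$. Hence

$$2\langle\tilde g,y\rangle\ge\frac{s^2t^2}4\ge|\tilde g|_{A^{-1}}^2+\frac{|y|_A^2}{(16\kappa)^2}.$$

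This is (2.1) with ratio $16\kappa$. By Lemma 4.1, estimate (4.2) holds up to and including the first iterate in $T_{t/2}$.

*The number of steps.* By (6.2), $f(x)-f^*\le\sqrt2\,|x-x^*|_A$ on $T_{2t}$. A segment starting at $x^*$ of $A$-length at most $t/3$ therefore cannot reach the boundary of $T_{2t}$, and it lies in $T_{t/2}$. By (4.2), (6.2) and Lemma 4.2, some iterate enters $T_{t/2}$ within a known number

$$n=O\big(\kappa^2C^{\theta(16\kappa)}\log(\kappa C)\big)$$

of steps.

*The bisections.* The points of the segment $[\bar x,x]$ where $f-f(\bar x)$ equals $t/2$ and $t$ are at least $t/(2M)$ apart. So a bisection takes $O(\log(2+M|x-\bar x|/t))$ calls. As long as (4.2) holds, $M|x-\bar x|/t$ is bounded by a known polynomial in $\kappa C$. Each bisection before the first entry into $T_{t/2}$ thus takes at most a known number $O(\log(\kappa C))$ of calls.

Stop after $n$ steps, or as soon as a bisection exceeds this allowance. In either case an iterate in $T_{t/2}$ has been produced. Return the iterate of least value. ∎

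**Theorem 6.2.** Under (a) and (b), and for $0<\epsilon<\Delta$, a deterministic method finds a point with $f(x)\le f^*+\epsilon$ in

$$O\big(\kappa^2(MR/\epsilon)^{2\theta(16\kappa)}\log^2(\kappa MR/\epsilon)\big)$$

oracle calls, in every dimension. Here $2\theta(16\kappa)\le2-1/(14\kappa)$.

**Proof.** Apply Lemma 6.1 for $t=\Delta,\Delta/2,\dots$ while $t>\epsilon$, and sum the geometric series. The last assertion follows from $\arcsin u\ge u$. ∎

The gain in the exponent has the correct order.

**Theorem 6.3.** Let $\kappa>1$, $MR/\epsilon\ge10\kappa^2$ and $\Delta=5\kappa\epsilon$. A deterministic method that finds a point of $T_\epsilon$ for all functions satisfying (a) and (b), in all dimensions, needs more than

$$n=\Big\lfloor\frac{\kappa^2}{36}\Big(\frac{MR}{10\kappa^2\epsilon}\Big)^{2\theta(\kappa)}\Big\rfloor$$

calls in the worst case. Here $2\theta(\kappa)\ge2-2/\kappa$.

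**Proof.** We may assume $n\ge1$. Use the construction of Section 5 with $L=M^2$ and $\mu=(2\kappa\Delta/R)^2$. Then $C=(MR/(10\kappa^2\epsilon))^2$, and (1.2) gives $\rho^n\ge1-n(1-\rho)\ge1/2$.

Let $d_m$ be the $A$-distance from $\xi$ to $E_m$. Since $d_m\ge\sqrt\mu\,\rho^m|\xi|$, the inequality $d_{m+n}<\rho^nd_m/2$ cannot hold for all $m=0,n,2n,\dots$. Choose $m$ with $d_{m+n}\ge d_m/4$. Let $\bar y$ be $\Delta/d_m$ times the point of $\xi+E_m$ of least $A$-norm.

Take $f$ from Lemma 5.2, for the method applied to $\tilde f=\sqrt{2f}$. This function is a norm of $y=x-x^*$ that lies between $|y|_{\hat A}/\kappa$ and $|y|_{\hat A}$. Its subgradients satisfy $|g|_{\hat A^{-1}}\le1$. Hence (a) and (b) hold with $A_t=\hat A$, and $\tilde f(x^0)\le\Delta$. By Lemma 5.2(iii),

$$\tilde f(x^n)\ge\frac{\Delta\,d_{m+n}}{\kappa\,d_m}\ge\frac{\Delta}{4\kappa}>\epsilon .$$

The last assertion follows from $\arcsin u\le\pi u/2$. ∎

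## 7 - SUBGRADIENT AGGREGATION

With the weights $b^*$, Algorithm 3.1 needs a conformal map and all past subgradients. In [K2, Section 7] storage is reduced by aggregation. We now give an explicit version which, for any fixed small loss in the exponent, keeps $O(\log(2\kappa C))$ aggregates. Its geometric ladder of poles and zeros is a standard approximation of a fractional power [O1]. Several momentum vectors with different decay rates are also used in [L3].

Fix $0<\delta\le1/(4\kappa)$ and put

$$\gamma=\frac1\theta-1-2\delta\in(0,1),\qquad m=\Big\lceil\frac{\log(500\kappa^2C)}{(1+\gamma)\delta}\Big\rceil,\qquad\eta=\frac\delta{8eL}.$$

For $0\le j<m$ let $a_j=\delta e^{(j-m)\delta}$ and $c_j=a_je^{\gamma\delta}$. Set $r=1+\delta a_0$, and define $\omega_j$ by the partial fraction expansion

$$Q(s)=\prod_{j<m}\frac{s+c_j}{s+a_j}=1+\sum_{j<m}\frac{\omega_j}{s+a_j}.$$

For $b(z)=\eta Q(r-z)$, Steps 2 and 3 become

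$$p_j^k=\frac{p_j^{k-1}+g^k}{r+a_j},\qquad x^{k+1}=x^k-\eta\Big(g^k+\sum_{j<m}\omega_jp_j^k\Big), \tag{7.1}$$

with $p_j^{-1}=0$.

**Theorem 7.1.** This function $b$ is admissible with radius $r$, and

$$r-1\ge\tfrac12\delta^2(500\kappa^2C)^{-\theta-2\delta}.$$

Thus (7.1) satisfies the estimate of Lemma 4.1 for every $f\in\mathcal F(\kappa,\mu,L)$.

**Proof.** We have $r-1=\delta^2e^{-m\delta}$ and $1/(1+\gamma)\le\theta+2\delta$, which gives the stated bound.

Let $|z|<r$ and $s=r-z$, so that $\operatorname{Re}s>0$. In particular $b$ has no zeros or poles in this disc. For $z\ne0$,

$$-h(z)=\frac{s-\delta a_0}{\eta zQ(s)},\qquad\log Q(s)=\int_J\frac{du}{s+u},\qquad J=\bigcup_{j<m}[a_j,c_j]\subset[a_0,\delta].$$

We show that $h(z)$ violates one of the conditions in (2.3).

(i) Let $|s|\le a_0$. Then $|\log Q(s)-\log Q(0)|\le|s|/a_0\le1$ and $Q(0)=e^{m\gamma\delta}$. Also $|z|\ge1/2$. Hence

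$$|h(z)|\le\frac{4ea_0}{\eta e^{m\gamma\delta}}=32e^2Le^{-m(1+\gamma)\delta}<\frac\mu{2\kappa^2}\le(1-\alpha)\mu .$$

(ii) Let $|s|\ge\delta$. Then $|Q(s)|\le e$, $|s-\delta a_0|\ge\delta/2$ and $|z|\le2$. Hence $|h(z)|\ge\delta/(4e\eta)=2L>(1+\alpha)L$.

(iii) Let $a_0\le|s|\le\delta$. Then $|\arg(s-\delta a_0)|\le\pi/2+\arcsin\delta$ and $|\arg z|\le\arcsin\delta$. Moreover,

$$|\arg Q(s)|\le\int_J\frac{|s|\,du}{|s|^2+u^2}.$$

After the substitution $u=|s|e^v$, the integrand is $1/(2\cosh v)$, and $J$ becomes a union of intervals of length $\gamma\delta$ spaced with period $\delta$. This integrand is unimodal, with integral $\pi/2$ and maximum $1/2$. Its sum over any grid of spacing $\delta$ is therefore at most $\pi/(2\delta)+1/2$. Thus $|\arg Q(s)|\le\gamma(\pi+\delta)/2$, and

$$|\arg(-h(z))|\le\frac{\pi}{2\theta}-\pi\delta+2\arcsin\delta+\frac\delta2<\pi-\varphi .$$

So $|\arg h(z)|>\varphi$. ∎

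For fixed $\kappa$ and large $C$, the choice $\delta=1/\log C$ attains the bound of Theorem 4.3 up to a factor of order $\log^2C$, with a number of aggregates of the same order.

## 8 - EXAMPLES

**Example 8.1.** Let $f(x)=\|B(x-x^*)\|_1$, where $B$ is a $2N\times N$ matrix of full rank. Suppose that $\|v\|_1\ge c\sqrt{2N}\,|v|$ on the range of $B$. By Kashin's theorem [K1], such subspaces exist for all $N$ with an absolute constant $c\in(0,1)$. Corollary 5.4 applies with $A=2NB^TB$ and $\kappa=1/c$. Although $f$ is polyhedral, the work per digit is sublinear in the condition number of $B^TB$, with an exponent independent of $N$.

**Example 8.2.** Let

$$f(x)=\sum_{i=1}^q|B_i(x-x^*)|^{p_i},\qquad1\le p_i\le p,$$

where the matrices $B_i$ have no common null vector. This includes $|v|+|u|^2$, whose level sets become arbitrarily elongated. Put $A_t=\sum_it^{-2/p_i}B_i^TB_i$. On $T_t$ we have $|x-x^*|_{A_t}\le\sqrt q$, and every subgradient satisfies

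$$\langle g,d\rangle\le pt\sum_it^{-1/p_i}|B_id|\le pt\sqrt q\,|d|_{A_t}\quad\text{for all }d.$$

Thus $\operatorname{cond}(t,A_t)\le pq$, whatever the dimension and the matrices $B_i$, and Theorem 6.2 applies.

## 9 - CONCLUSIONS

A generalized Hessian accelerates nonsmooth convex minimization even when it is never formed. For a fixed Hessian we have found the exact optimal factor. For metrics that vary with the level, the gain in the exponent is determined only up to a constant factor.

Our methods need bounds on the parameters of the class. The lower bounds concern deterministic methods in dimensions that grow with the number of calls. We have not estimated the rate of the particular algorithm of [K2], and we report no numerical tests. It remains to find out whether randomization improves $\theta(\kappa)$, and whether a bundle method can attain this exponent without being told $\kappa$, $\mu$ and $L$.

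## REFERENCES

[A1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, Accelerating smooth games by manipulating spectral shapes, Proceedings of AISTATS, 2020.

[E1] M. Eiermann, W. Niethammer and R.S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, Numerische Mathematik, 47 (1985), pp. 505-533.

[G1] O. Gannot, A frequency-domain analysis of inexact gradient methods, Mathematical Programming, 194 (2022), pp. 975-1016.

[G2] J.L. Goffin, On convergence rates of subgradient optimization methods, Mathematical Programming, 13 (1977), pp. 329-347.

[G3] J.L. Goffin, Variable metric relaxation methods, part II: the ellipsoid method, Mathematical Programming, 30 (1984), pp. 147-162.

[G4] B. Goujaud, A. Taylor and A. Dieuleveut, Optimal first-order methods for convex functions with a quadratic upper bound, arXiv:2205.15033, 2022.

[G5] C. Guille-Escuret, A. Ibrahim, B. Goujaud and I. Mitliagkas, Gradient descent is optimal under lower restricted secant inequality and upper error bound, Proceedings of NeurIPS, 2022.

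[H1] H. Helson and G. Szegő, A problem in prediction theory, Annali di Matematica Pura ed Applicata, 51 (1960), pp. 107-138.

[J1] L. Jiang, K. Tang and Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878, 2026.

[K1] B.S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Mathematics of the USSR-Izvestiya, 11 (1977), pp. 317-333.

[K2] K.C. Kiwiel, An ellipsoid trust region bundle method for nonsmooth convex minimization, Rapport de Recherche 586, INRIA, 1986.

[L1] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM Journal on Optimization, 26 (2016), pp. 57-95.

[L2] Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization, arXiv:2601.14680, 2026.

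[L3] J. Lucas, S. Sun, R. Zemel and R. Grosse, Aggregated momentum: stability through passive damping, Proceedings of ICLR, 2019.

[N1] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[N2] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[O1] A. Oustaloup, F. Levron, B. Mathieu and F.M. Nanot, Frequency-band complex noninteger differentiator: characterization and synthesis, IEEE Transactions on Circuits and Systems I, 47 (2000), pp. 25-39.

[P1] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Computational Mathematics and Mathematical Physics, 4, no. 5 (1964), pp. 1-17.

[P2] B.T. Polyak, Minimization of unsmooth functionals, USSR Computational Mathematics and Mathematical Physics, 9, no. 3 (1969), pp. 14-29.

[R1] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

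[S1] N.Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, Berlin, 1985.

[T1] A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, International Journal of Control, 32 (1980), pp. 1-16.

[U1] V. Ugrinovskii, I.R. Petersen and I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, Automatica, 155 (2023), 111129.

[Z1] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, part I, IEEE Transactions on Automatic Control, 11 (1966), pp. 228-238.

[Z2] Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465, 2025.
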